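# Analysis of the Uniform Error: Empirical Risk Minimization over Positive ReLU Networks Overcomes the Curse of Dimensionality in the Supremum Norm for Black–Scholes Basket Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berner, Grohs, and Jentzen proved that empirical risk minimization (ERM) over neural networks learns solutions of $d$-dimensional Black–Scholes equations from polynomially many simulated payoffs, with the error averaged over a hypercube. Later work showed that accuracy at every point requires exponentially many samples for general network classes. We prove that basket puts escape this obstruction. Assume that the volatility of long-only portfolios is bounded away from zero. Then ERM over ReLU networks with sign constraints, followed by a fixed linear filter, reaches uniform error $\varepsilon$ with sample size and network size polynomial in $d$ and $\varepsilon^{-1}$. The learner knows neither the coefficients of the equation nor the basket weights, and finds its own training distribution. Without the lower volatility bound, the cost is still polynomial in $d$ with an exponent independent of $\varepsilon$. The proof combines a computable error certificate for Laplace transforms with a dimension-free inequality for lognormal weights. It also yields a polynomial-time method that answers arbitrarily many price requests from polynomially many samples in total. Lower bounds show that, within the model class we treat, the adaptive sampling, the volatility bound, and the basket structure are all needed.

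## 1. Introduction

We begin with the problem and the known obstacles, and then state the main theorem and the ideas behind it.

### 1.1. Problem statement

Let $d\in\mathbb N$, $T>0$, $A\in\mathbb R^{d\times d}$, $\sigma_1,\dots,\sigma_d\in\mathbb R^d$, and $c\in[0,\infty)^d$. We consider the Kolmogorov equation

$$
\begin{cases}
\frac{\partial F_d}{\partial t}(t,x)=\frac12\sum_{i,j=1}^d(\sigma_i\cdot\sigma_j)\,x_ix_j\,\frac{\partial^2F_d}{\partial x_i\partial x_j}(t,x)+(Ax)\cdot(\nabla_xF_d)(t,x),\\[2pt]
F_d(0,x)=\varphi_d(x):=\min\{\max\{1-c\cdot x,0\},1\}.
\end{cases}\tag{1.1}
$$

For diagonal $A$ this is the correlated Black–Scholes equation for a basket put, with the strike normalized to one. By the Feynman–Kac formula [14], its unique viscosity solution of at most polynomial growth satisfies $F_d(T,x)=\mathbb E[\varphi_d(S_T^x)]$, where

$$
dS^x_{t,i}=(AS^x_t)_i\,dt+S^x_{t,i}\,\sigma_i\cdot dB_t,\qquad S_0^x=x,\tag{1.2}
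$$

and $B$ is a $d$-dimensional Brownian motion. A *label at $x$* is one independent draw of $\varphi_d(S_T^x)$. The task is to learn $F_d(T,\cdot)$ on a hypercube $[u,v]^d$, $0<u<v$, from labels alone.

The method of Beck et al. [2] draws inputs uniformly from the hypercube and fits a neural network to the labels by least squares. Berner, Grohs, and Jentzen [3] showed that the empirical risk minimizer has mean squared error at most $\varepsilon$ once the sample size is of order $d\varepsilon^{-4}$, up to logarithms.

In high dimensions an averaged error can say very little. Take $A=0$, equal weights $c_i=1/d$, and identical vectors $\sigma_i\neq0$. Then $F_d(T,x)=\Psi(\frac1d\sum_ix_i)$ for a strictly decreasing, $1$-Lipschitz function $\Psi$ that does not depend on $d$. A constant function already has mean squared error at most $(v-u)^2/(12d)$. Yet it misses the whole effect of a market-wide price move.

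We therefore ask whether ERM can achieve

$$
\sup_{x\in[u,v]^d}|f(x)-F_d(T,x)|\le\varepsilon\tag{1.3}
$$

with a number of labels polynomial in $d$ and $\varepsilon^{-1}$. Our positive answer rests on three properties of (1.1).

- **P.1** The price is a *positive* mixture of ReLU neurons. Its labels give unbiased estimates of the Laplace transform of the mixing measure (Lemmas 2.2 and 3.2).
- **P.2** The Gram matrices formed from this Laplace transform have approximate rank polynomial in the inverse accuracy, for every dimension and every correlation structure (Proposition 3.4).
- **P.3** If diversification cannot remove all risk, then the price can be recovered from the Laplace transform with a polynomial loss of accuracy (Proposition 3.5).

### 1.2. Uniform accuracy and statistical learning theory

Networks of polynomial size with small uniform error are known to *exist* for heat equations and for option prices [12, 13]. The guarantees for *learning* them from labels in [3, 6, 11, 22] are in mean square. Gonon's result for random features [11] contains a uniform approximation bound, but its prediction error is averaged. Its hypotheses also require a payoff that is integrable in logarithmic coordinates, which $\varphi_d$ is not. Recovery from randomly drawn basket quotes is studied in [19].

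There is a structural reason for the focus on averages. Network classes contain narrow spikes which a polynomial sample does not see. Grohs and Voigtlaender [15] and Berner, Grohs, and Voigtlaender [4] deduced that uniform learning of such classes needs exponentially many samples, even with adaptive sampling. Dong and Ma [8] proved a similar impossibility for infinitely wide shallow networks. Restricted classes of targets are left open in [4, Remark 1.3].

Positive results exist for Gaussian random fields with fast spectral decay [8] and for shallow networks with at most $d$ identifiable neurons [10]. Neither covers a basket price, which is in general a continuous mixture of neurons. To our knowledge, no polynomial bound for (1.3) was previously available for ERM.

### 1.3. Uniform approximation as learning problem

We retain the labels, the quadratic loss, and the i.i.d. training sample of [3], and make three changes.

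First, we restrict the signs of the weights. With $t_+:=\max\{t,0\}$, our hypothesis class of *positive ReLU networks* is

$$
\mathcal N^+_{n,R}:=\Big\{x\mapsto\frac1n\sum_{j=1}^n(1-w^{(j)}\cdot x)_+\ :\ w^{(1)},\dots,w^{(n)}\in[R^{-1},R]^d\Big\}.
$$

Second, we change the input distribution. Let $\Theta$ have the Gamma density $se^{-s}$ on $(0,\infty)$. For a finite set $\mathcal D\subset(0,\infty)^d$, *training data based on $\mathcal D$* are i.i.d. pairs $(X^{(k)},Y^{(k)})_{k=1}^m$ of the following kind. The input $X^{(k)}$ is a uniformly chosen point of $\mathcal D$ divided by an independent copy of $\Theta$, and $Y^{(k)}$ is a label at $X^{(k)}$. These inputs may leave the hypercube. Rescaling an input is equivalent to changing the strike. An *empirical risk minimizer* is any

$$
\widehat f\in\mathop{\mathrm{argmin}}_{f\in\mathcal N^+_{n,R}}\frac1m\sum_{k=1}^m\big(f(X^{(k)})-Y^{(k)}\big)^2 .
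$$

Third, we apply a *filter* to the trained network. This is an operator $(\mathcal Sf)(x)=\sum_j\gamma_jf(t_jx)$ with finitely many fixed $\gamma_j\in\mathbb R$ and $t_j>0$. The result $\mathcal S\widehat f$ is again a ReLU network with one hidden layer.

### 1.4. Contribution

Throughout, we fix $0<u<v$, $K\in[1,\infty)$, and $\beta\in[0,K]$, and write $\mathbf 1=(1,\dots,1)$. For $\varepsilon\in(0,1)$ we put

$$
\kappa:=\frac{2v}u,\qquad\mathcal C:=\{tx:t>0,\ x\in[u,v]^d\},\qquad N:=\min\Big\{\frac8\varepsilon,\ \frac K\beta\ln\frac8\varepsilon\Big\},\tag{1.4}
$$

with $K/0:=\infty$. Note that $e^N\ge8/\varepsilon$.

**Theorem 1.1** (uniform pricing of basket options without curse of dimensionality). *There is a constant $C$, depending only on $K$ and $v/u$, with the following property. Let $d\in\mathbb N$ and $\varepsilon,\varrho\in(0,1)$, and put $P:=(de^N)^C$. Consider all equations (1.1) such that*

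1. *$c$ and the off-diagonal entries of $A$ are nonnegative, and $(2d)^{-K}\le c\cdot e^{TA}\mathbf 1\le(2d)^K$;*
2. *$\beta\le\sqrt T\,\|\sum_ip_i\sigma_i\|_2\le K$ for every probability vector $p\in\mathbb R^d$.*

*There are $n,R\le P$, a filter $\mathcal S$ with at most $C/\varepsilon$ terms, and a sampling procedure, none of which depends on the equation, such that the following holds for each of these equations.*

*(i) The procedure requests at most $P(1+\ln\varrho^{-1})$ labels and returns a set $\mathcal D$ of at most $P$ points.*

*(ii) Given $m\ge P(1+\ln\varrho^{-1})$ training pairs based on $\mathcal D$, every empirical risk minimizer $\widehat f\in\mathcal N^+_{n,R}$ satisfies*

$$
\sup_{x\in\mathcal C}\big|(\mathcal S\widehat f)(x)-F_d(T,x)\big|\le\varepsilon,
$$

*outside an event of probability at most $\varrho$.*

*In particular, $P\le(8d/\varepsilon)^{CK/\beta}$ if $\beta>0$, and $P\le d^Ce^{8C/\varepsilon}$ in all cases.*

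Condition 1 keeps prices positive and fixes the scale of the basket up to a polynomial factor. Condition 2 bounds the volatility of long-only portfolios. For example, if all volatilities are at least $\sigma_0$ and all correlations are at least $\rho>0$, then $\beta=\sigma_0\sqrt{\rho T}$ is admissible. The choice $\beta=0$ allows every correlation matrix. The covariance matrix may be singular in either case.

The main step of the proof is a certificate. From a finite table of approximate values of a Laplace transform, one linear system produces an estimate and an error bound at a new point. The bound is valid for *every* positive measure that matches the table. A large bound tells us how to enlarge the table, and by P.2 this happens only polynomially often. Once the bound is small everywhere, any positive network that fits the table has a uniformly accurate Laplace transform. Ordinary generalization bounds show that the empirical risk minimizer fits the table, and P.3 completes the argument.

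We prove two further results.

- The certificate gives a method that answers any sequence of price requests within $\varepsilon$, in polynomial time per request. Its *total* number of labels is polynomial, however long the sequence is (Theorem 3.7).
- The upper bounds persist when the assets also suffer a bounded shock with an arbitrary joint law. In that class no polynomial bound is possible if the inputs are nonadaptive with bounded coordinate ratios, if $\beta=0$, or if the basket is replaced by a maximum or minimum (Theorem 3.8).

Several ingredients have antecedents. The relation between functions of basket put type and Laplace transforms is classical [16]. The certificate is a quantitative relative of the flat extension principle for moment matrices [7]; see [5] for Laplace transforms of exactly finite rank. Enlarging a table by all prefixes of a troublesome input is Angluin's idea [1]. The closest algorithmic work is that of Liu and Moitra [20], who use spanning sets and optimization at evaluation time to learn sequence distributions of exactly low rank in total variation. Here the rank is only approximately small, and the guarantee holds at every point. The determinant argument in Proposition 2.5 is familiar from Gaussian process bandits [21]. The protocol of Theorem 3.7 is a variant of "knows what it knows" learning [18].

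### 1.5. Extensions and limitations

The capped basket call $\min\{(c\cdot x-1)_+,1\}$ has price $1-2F_d(T,x/2)+F_d(T,x)$. Theorem 1.1 therefore gives it within $3\varepsilon$ on $\mathcal C$. Section 2 uses no Gaussian structure and applies to any model that is regular in the sense of Setting 2.6.

Theorem 1.1 bounds samples and network size. As in [3], the cost of computing $\widehat f$ is not counted. The construction of $\mathcal D$ includes an exhaustive search, which uses no labels but takes exponential time. Theorem 3.7 avoids both costs, but its table is built as the requests arrive. The exponent $C$ is large and has not been optimized.

Our equations form a positivity-preserving subclass of the affine equations in [3]. The results concern learning from labels. With full knowledge of the coefficients one can instead construct a network directly by Monte Carlo sampling, as in [12, 13].

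### 1.6. Outline

Section 2 develops the certificate and shows that ERM learns Laplace transforms uniformly. Section 3 verifies its hypotheses for lognormal models, passes from Laplace transforms to prices, and states the lower bounds. The longer proofs are collected in Appendix A.

## 2. Results in statistical learning theory

### 2.1. Positive mixtures and their Laplace transforms

**Setting 2.1** (positive mixtures). Let $\mathcal M_d$ be the set of Borel probability measures on $[0,\infty)^d$. For $x\in[0,\infty)^d$ and $\nu\in\mathcal M_d$ put

$$
\chi_x(w):=e^{-w\cdot x},\qquad L_\nu(x):=\int\chi_x\,d\nu,\qquad F_\nu(x):=\int(1-w\cdot x)_+\,d\nu(w).
$$

We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. A *label at $x$* is $(1-w\cdot x)_+$ with a fresh $w\sim\nu$.

The Gram matrix of $\chi_{y_1},\dots,\chi_{y_r}$ in $L^2(\nu)$ is $\mathsf G_\nu(y_1,\dots,y_r)=(L_\nu(y_k+y_l))_{k,l=1}^r$. We measure its approximate rank by

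$$
\omega_r(\nu):=\sup_{a>0}\ \sup_{y_1,\dots,y_r\in[a,\kappa a]^d}\ \frac1r\operatorname{Trace}\big(\mathsf G_\nu(y_1,\dots,y_r)^{1/2}\big).
$$

Every network in $\mathcal N^+_{n,R}$ equals $F_\nu$ for the empirical measure $\nu$ of its weight vectors.

**Lemma 2.2** (Laplace transform as learning problem). *For $z\ge0$ we have $\mathbb E[(1-z/\Theta)_+]=e^{-z}$. Hence $\mathbb E[F_\nu(x/\Theta)]=L_\nu(x)$ for all $\nu\in\mathcal M_d$ and $x\in[0,\infty)^d$.*

*Proof.* The first expectation equals $\int_z^\infty(s-z)e^{-s}\,ds=e^{-z}$. The second claim follows from Fubini's theorem. ∎

### 2.2. A certificate of uniform accuracy

The function $\chi_x$ can be built one coordinate at a time, and each step multiplies by a function with values in $[0,1]$. Such a multiplication is a contraction on $L^2(\nu)$ for every $\nu\in\mathcal M_d$. Errors committed in the individual steps therefore add up without being amplified. The next setting makes these errors computable from a table.

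**Setting 2.3** (tables and certificates). Let $a>0$, $\tau\in(0,1)$, and $r\in\mathbb N$, and put $\delta:=\tau^2/(8rd)$. Define the box, the increments, and the grid by

$$
Q:=[a,\kappa a]^d,\qquad\mathcal T:=\{ja\tau:j\in\mathbb N_0,\ j\tau\le\kappa-1\},\qquad Q^\tau:=a\mathbf 1+\mathcal T^d .
$$

A *dictionary* is a set $Z\subseteq Q^\tau$ with $a\mathbf 1\in Z$ and $|Z|\le rd$. With $\mathbf e_i$ the standard basis vectors, its *test set* is

$$
\mathcal D(Z):=Z\cup\{z+z'+js\,\mathbf e_i:\ z,z'\in Z,\ s\in\mathcal T,\ j\in\{1,2\},\ 1\le i\le d\}.
$$

It lies in $[a,4\kappa a]^d$ and has at most $3\kappa r^2d^3/\tau$ points. A *table* is a map $\ell\colon\mathcal D(Z)\to\mathbb R$. A measure $\nu\in\mathcal M_d$ *matches* the table if $|\ell-L_\nu|\le\delta$ on $\mathcal D(Z)$.

A grid point $x=a\mathbf 1+(s_1,\dots,s_d)$ has the *prefixes* $x^i:=a\mathbf 1+\sum_{j\le i}s_j\mathbf e_j$, $0\le i\le d$. Let $b^0\in\mathbb R^Z$ be the unit vector at $a\mathbf 1$. For $b=(b^1,\dots,b^d)\in(\mathbb R^Z)^d$ define

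$$
\begin{aligned}
J_\ell(x,b):=\sum_{i=1}^d\sum_{z,z'\in Z}\Big[&b^{i-1}_zb^{i-1}_{z'}\,\ell(z+z'+2s_i\mathbf e_i)-2b^{i-1}_zb^i_{z'}\,\ell(z+z'+s_i\mathbf e_i)\\
&+b^i_zb^i_{z'}\,\ell(z+z')\Big]+\tau^2\sum_{i=0}^d\|b^i\|_2^2 .
\end{aligned}
$$

The point $x$ is *accepted* if this quadratic function of $b$ has a unique minimizer and its minimum is at most $36d\tau^2$. We then use the minimizer to set

$$
\widehat L(x):=\sum_{z\in Z}b^d_z\,\ell(z).
$$

Otherwise $x$ is *rejected*. A point of $Q$ off the grid is treated by rounding its coordinates down to the grid.

For the analysis, define for $\nu\in\mathcal M_d$ and any finite set $Z\subset Q$

$$
p_{\nu,Z}(y)^2:=\min_{b\in\mathbb R^Z}\Big(\Big\|\chi_y-\sum_{z\in Z}b_z\chi_z\Big\|_\nu^2+\tau^2\|b\|_2^2\Big).\tag{2.1}
$$

Deciding acceptance takes one linear system with at most $rd^2$ unknowns. It uses the table only.

**Theorem 2.4** (certificate). *Assume Setting 2.3, and let $\nu\in\mathcal M_d$ be any measure that matches the table.*

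*(i) If $x\in Q$ is accepted, then $|\widehat L(x)-L_\nu(x)|\le13d\tau$.*

*(ii) If $x\in Q^\tau$ is rejected, then $p_{\nu,Z}(x^i)>2\tau$ for some $i\in\{1,\dots,d\}$.*

The proof is in Appendix A.1. Item (i) assumes nothing about the complexity of $\nu$. This allows us to apply it to the true measure and to a trained network at once.

**Proposition 2.5** (number of rejections). *Assume Setting 2.3 and let $\omega_r(\nu)\le\tau$. Start with $Z=\{a\mathbf 1\}$ and submit arbitrary grid points. After each rejection of a point $x$, add $x^1,\dots,x^d$ to $Z$ and extend the table. If $\nu$ matches all tables that occur, then there are at most $r-1$ rejections.*

*Proof.* Suppose there are $r$ rejections. The dictionaries in force at these rejections have at most $1+(r-1)d\le rd$ points. By Theorem 2.4(ii), the $k$th rejected point has a prefix $y_k$ with $p_{\nu,Z}(y_k)>2\tau$ for the current $Z$. This dictionary contains $y_1,\dots,y_{k-1}$. Since $p_{\nu,Z}\le\tau$ on $Z$, the points $y_k$ are distinct. Moreover,

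$$
p_k:=p_{\nu,\{y_1,\dots,y_{k-1}\}}(y_k)>2\tau .
$$

Let $\mathsf G=\mathsf G_\nu(y_1,\dots,y_r)$. The vectors $(\chi_{y_k},\tau\mathbf e_k)\in L^2(\nu)\oplus\mathbb R^r$ have Gram matrix $\mathsf G+\tau^2I$. The squared distance of the $k$th vector from the span of its predecessors is $\tau^2+p_k^2$. Hence

$$
\det(\mathsf G+\tau^2I)=\prod_{k=1}^r(\tau^2+p_k^2)>(2\tau)^{2r}.
$$

On the other hand, the inequality of arithmetic and geometric means gives

$$
\det(\mathsf G+\tau^2I)^{1/(2r)}\le\tfrac1r\operatorname{Trace}\big((\mathsf G+\tau^2I)^{1/2}\big)\le\omega_r(\nu)+\tau\le2\tau .
$$

This is a contradiction. ∎

### 2.3. Analysis of the uniform error

We now cover the cone $\mathcal C$ by boxes and fill the tables with labels.

**Setting 2.6** (sampling procedure). Let $\tau,\varrho\in(0,1)$ and $r,H\in\mathbb N$. Assume that $\nu\in\mathcal M_d$ is *$(\tau,r,H)$-regular*, meaning that

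$$
\omega_r(\nu)\le\tau,\qquad L_\nu(2^{-H}\kappa\mathbf 1)\ge1-\tau,\qquad L_\nu(2^H\mathbf 1)\le\tau .
$$

For each box $Q_l:=[2^l,2^l\kappa]^d$ with $|l|\le H$, maintain a dictionary and a table as in Proposition 2.5. Put

$$
M:=3(2H+1)\kappa r^2d^3/\tau,\qquad m_0:=\lceil2\delta^{-2}\ln(4M/\varrho)\rceil .
$$

Each new entry $\ell(z)$ is the average of $m_0$ labels at independent copies of $z/\Theta$. The procedure halts without updating if some box sees an $r$th rejection. Thus at most $M$ entries are ever created.

Let $\Omega_0$ be the event that every entry is within $\delta/2$ of the corresponding value of $L_\nu$. Apply Lemma 2.2 and Hoeffding's inequality to each new entry, conditionally on the past. A union bound gives $\mathbb P[\Omega_0]\ge1-\varrho/2$. On $\Omega_0$ the premature halt does not occur, by Proposition 2.5.

Every $x\in\mathcal C$ lies in $Q_l$ for $l=\lfloor\log_2\min_ix_i\rfloor$. In the coordinatewise order,

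$$
x\le2^{-H}\kappa\mathbf 1\quad\text{if }l<-H,\qquad\qquad x\ge2^H\mathbf 1\quad\text{if }l>H.\tag{2.2}
$$

To obtain the training set, search the grids of all boxes for a rejected point, update, and repeat until none is left. Let $\mathcal D$ be the union of the final test sets.

**Theorem 2.7** (uniform generalization of Laplace transforms). *Assume Setting 2.6 and construct $\mathcal D$ as above. Put*

$$
\eta:=\frac{\delta^2}{56M},\qquad n:=\lceil\eta^{-1}\rceil,\qquad R:=\frac{4\kappa d\,2^H}{\eta},
$$

*and draw*

$$
m\ge\eta^{-2}\big[nd\ln(1+\eta^{-1}\ln R)+\ln(4/\varrho)\big]
$$

*training pairs based on $\mathcal D$. Outside an event of probability at most $\varrho$, every empirical risk minimizer $\widehat f=F_{\widehat\nu}\in\mathcal N^+_{n,R}$ satisfies*

$$
\sup_{x\in\mathcal C}|L_{\widehat\nu}(x)-L_\nu(x)|\le27d\tau .
$$

The proof in Appendix A.2 uses a covering argument, as in [3], to show that $\widehat\nu$ matches all tables. Theorem 2.4(i) then applies to both $\nu$ and $\widehat\nu$.

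## 3. Applications to the uniform approximation of high-dimensional PDEs

### 3.1. Black–Scholes equations as positive mixtures

**Setting 3.1** (lognormal sums with a bounded shock). Consider random vectors $w$ of the form

$$
w_i=\xi_i\sum_{l\in I_i}\mu_l\exp\big(\lambda_l\cdot G-\tfrac12\|\lambda_l\|_2^2\big),\qquad1\le i\le d,\tag{3.1}
$$

with the following ingredients.

- The index sets $I_1,\dots,I_d$ are finite, disjoint, and possibly empty.
- The coefficients $\mu_l$ are positive, and their total $\bar\mu$ lies in $[(2d)^{-K},(2d)^K]$.
- $G$ is a standard Gaussian vector of any finite dimension.
- The loadings satisfy $\|\lambda_l\|_2\le K$ and $\lambda_l\cdot\mathbf n\ge\beta$ for a common unit vector $\mathbf n$.
- The *shock* $\xi$ is independent of $G$ and has an arbitrary law on $[e^{-K},e^K]^d$.

Let $\mathcal L_d(K,\beta)$ be the weak closure in $\mathcal M_d$ of the set of laws of these vectors.

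**Lemma 3.2** (Kolmogorov equation as positive mixture). *Under conditions 1 and 2 of Theorem 1.1 there is a random vector $w$ with law $\nu\in\mathcal L_d(K,\beta)$ such that $\varphi_d(S_T^x)=(1-w\cdot x)_+$ almost surely for each $x\in(0,\infty)^d$. In particular, $F_d(T,\cdot)=F_\nu$ on $(0,\infty)^d$.*

See Appendix A.3 for the proof.

To bound $\omega_r$ we must control products of $k$ normalized weights, with $k$ of order $\ln(1/\tau)$. Moments of lognormal variables grow like $e^{\text{const}\cdot k^2}$, which is too fast for a polynomial bound. The following inequality shows that normalization reduces the growth to $e^{\text{const}\cdot k}$.

**Theorem 3.3** (products of normalized lognormal weights). *Let $I$ be a finite set, and let $a_l>0$ and $\|\lambda_l\|_2\le K$ for $l\in I$. Put*

$$
q_l(g):=\frac{a_le^{\lambda_l\cdot g}}{\sum_{l'\in I}a_{l'}e^{\lambda_{l'}\cdot g}} .
$$

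*Then, for a standard Gaussian vector $G$ and every $k\in\mathbb N$,*

$$
\sum_{(l_1,\dots,l_k)\in I^k}\Big(\mathbb E\Big[\prod_{j=1}^kq_{l_j}(G)^2\Big]\Big)^{1/2}\le e^{kK^2}.
$$

*Proof.* Fix $(l_1,\dots,l_k)$ and put $\phi:=\sum_j\ln q_{l_j}\le0$. This is an affine function minus $k\Lambda$, where $\Lambda(g):=\ln\sum_la_le^{\lambda_l\cdot g}$ is convex. Let $h$ maximize $\phi(h)-\|h\|_2^2/4$, so that $\nabla\phi(h)=h/2$. Concavity gives $\phi(G)\le\phi(h)+\frac12h\cdot(G-h)$, and hence

$$
\big(\mathbb E[e^{2\phi(G)}]\big)^{1/2}\le\exp\big(\phi(h)-\|h\|_2^2/4\big).\tag{3.2}
$$

We compare this with an expectation under a Gaussian of twice the variance. By Jensen's inequality,

$$
\mathbb E[\Lambda(h+\sqrt2G)]\le\ln\sum_la_le^{\lambda_l\cdot h+\|\lambda_l\|_2^2}\le\Lambda(h)+K^2 .
$$

Thus $\mathbb E[\phi(h+\sqrt2G)]\ge\phi(h)-kK^2$. Now shift the Gaussian and use Jensen's inequality again, as in the proof of the dual Sudakov inequality [17]:

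$$
\begin{aligned}
\mathbb E[e^{\phi(\sqrt2G)}]&=\mathbb E\Big[\exp\Big(\phi(h+\sqrt2G)-\frac{h\cdot G}{\sqrt2}-\frac{\|h\|_2^2}4\Big)\Big]\\
&\ge\exp\Big(\phi(h)-\frac{\|h\|_2^2}4-kK^2\Big).
\end{aligned}
$$

Together with (3.2), this bounds the summand for $(l_1,\dots,l_k)$ by $e^{kK^2}\,\mathbb E[\prod_jq_{l_j}(\sqrt2G)]$. These expectations sum to one over $I^k$. ∎

**Proposition 3.4** (regularity of lognormal sums). *Let $\tau\in(0,1)$ and put*

$$
k_0:=\lceil\kappa\ln(2/\tau)\rceil,\qquad r:=\lceil4\tau^{-2}e^{6K^2k_0}\rceil,\qquad H:=\big\lceil\log_2\big(\kappa e^{2K^2}(2d)^K/\tau\big)\big\rceil .
$$

*Then every $\nu\in\mathcal L_d(K,\beta)$ is $(\tau,r,H)$-regular.*

The number $r$ is polynomial in $\tau^{-1}$ and independent of $d$. The proof is in Appendix A.4.

### 3.2. Uniform generalization results for option prices

It remains to invert the Laplace transform along rays. Inversion up to frequency $N$ in logarithmic scale amplifies errors by $e^{O(N)}$. If $\beta>0$, frequencies of order $\ln(1/\varepsilon)$ suffice.

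**Proposition 3.5** (inversion along rays). *There is an absolute constant $C_0\ge1$ such that for every $\varepsilon\in(0,1)$, with $N$ as in (1.4), there are filters $\mathcal R$ and $\mathcal S$, depending only on $\varepsilon$ and $N$, with the following properties.*

*(i) The filter $\mathcal R$ has at most $C_0e^{4N}/\varepsilon$ terms, and the absolute values of its coefficients sum to at most $C_0e^{4N}$. The filter $\mathcal S$ has at most $C_0/\varepsilon$ terms.*

*(ii) $|\mathcal RL_\nu-\mathcal SF_\nu|\le\varepsilon/4$ on $(0,\infty)^d$ for every $\nu\in\mathcal M_d$.*

*(iii) $|\mathcal RL_\nu-F_\nu|\le\varepsilon/4$ on $(0,\infty)^d$ for every $\nu\in\mathcal L_d(K,\beta)$.*

The proof is in Appendix A.5. We can now establish the main result in its general form.

**Theorem 3.6** (ERM in the supremum norm without curse). *The conclusions of Theorem 1.1 hold for every $\nu\in\mathcal L_d(K,\beta)$, with $F_\nu$ in place of $F_d(T,\cdot)$.*

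*Proof.* Put

$$
\tau:=\frac{\varepsilon}{54\,C_0\,d\,e^{4N}} .\tag{3.3}
$$

Choose $r$ and $H$ by Proposition 3.4, and choose $\mathcal D$, $n$, and $R$ by Theorem 2.7. The cone $\mathcal C$ is invariant under dilations. Outside an event of probability at most $\varrho$, Theorem 2.7 and Proposition 3.5 therefore give, on $\mathcal C$,

$$
\begin{aligned}
|\mathcal SF_{\widehat\nu}-F_\nu|&\le|\mathcal SF_{\widehat\nu}-\mathcal RL_{\widehat\nu}|+|\mathcal R(L_{\widehat\nu}-L_\nu)|+|\mathcal RL_\nu-F_\nu|\\
&\le\frac\varepsilon4+27C_0e^{4N}d\tau+\frac\varepsilon4=\varepsilon .
\end{aligned}
$$

Since $\varepsilon^{-1}\le e^N$ and $de^N\ge8$, each of $\tau^{-1}$, $r$, $2^H$, $\delta^{-1}$, $M$, $\eta^{-1}$, $n$, and $R$ is bounded by a power of $de^N$. The exponents depend only on $K$ and $\kappa$. The procedure uses at most $Mm_0$ labels, and $|\mathcal D|\le M$. All the stated bounds follow for $C$ large enough. ∎

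*Proof of Theorem 1.1.* Combine Lemma 3.2 and Theorem 3.6. The final two bounds on $P$ follow from (1.4). ∎

### 3.3. Pricing of high-dimensional options in polynomial time

The certificate can also be used directly, without ERM and without searching the grids. We count real arithmetic operations, comparisons, and random draws at unit cost. The one-dimensional rule $\mathcal R$ depends neither on $d$ nor on the model, and is taken as given.

**Theorem 3.7** (unlimited requests from polynomially many labels). *There is a constant $C$, depending only on $K$ and $v/u$, and an algorithm with the following property. Let $\nu\in\mathcal L_d(K,\beta)$ be unknown, let $\varepsilon,\varrho\in(0,1)$, and put $P:=(de^N)^C$. The algorithm receives a possibly infinite sequence of requests $x_1,x_2,\ldots\in\mathcal C$, each of which may depend on the entire past.*

*(i) With probability at least $1-\varrho$, the answer to $x_t$ is within $\varepsilon$ of $F_\nu(x_t)$ for all $t$ simultaneously.*

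*(ii) Each request takes at most $P(1+\ln\varrho^{-1})$ operations.*

*(iii) At most $P(1+\ln\varrho^{-1})$ labels are drawn in total, and at most $P$ requests cause any label to be drawn.*

*Proof.* Use Setting 2.6 with $\tau$ from (3.3) and $r,H$ from Proposition 3.4. The answer to $x$ is $(\mathcal R\widehat L)(x)$. This requires $\widehat L(y)$ at no more than $C_0e^{4N}/\varepsilon$ points $y\in\mathcal C$.

For each such point let $l=\lfloor\log_2\min_iy_i\rfloor$. Put $\widehat L(y)=1$ if $l<-H$, and $\widehat L(y)=0$ if $l>H$. Otherwise submit $y$ to the table of $Q_l$, and update and resubmit until it is accepted. After a premature halt, answer all requests by zero.

On $\Omega_0$ every value $\widehat L(y)$ is within $13d\tau$ of $L_\nu(y)$. For $|l|\le H$ this is Theorem 2.4(i). Otherwise it follows from (2.2), regularity, and the monotonicity of $L_\nu$. By Proposition 3.5 each answer has error at most $\varepsilon/4+13C_0e^{4N}d\tau\le\varepsilon$.

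There are at most $(2H+1)r$ rejections and $Mm_0$ labels in total. Each submission takes one linear system with at most $rd^2$ unknowns. This proves (ii) and (iii). ∎

### 3.4. Lower bounds

An *algorithm* chooses a given number of inputs in $(0,\infty)^d$, possibly at random and adaptively. It receives one label for each and returns a function. It *has accuracy $\varepsilon$* on a class of models if, for each model, its error on $[u,v]^d$ is uniformly at most $\varepsilon$ with probability at least $2/3$. Computation is unrestricted.

**Theorem 3.8** (necessity of the assumptions). *Fix $K$, $u$, and $v$.*

*(i) **Adaptive sampling.** Let $\beta>0$, $\kappa'\ge1$, and $k\in\mathbb N$. Consider algorithms whose inputs satisfy $\max_ix_i\le\kappa'\min_ix_i$ and are chosen without looking at the labels. There is $\varepsilon>0$ such that, for all large even $d$, every such algorithm with accuracy $\varepsilon$ on $\mathcal L_d(K,\beta)$ needs at least $d^k$ labels.*

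*(ii) **Undiversifiable risk.** There is $c_0>0$ such that, for all large $d$, every algorithm with accuracy $c_0d^{-2}$ on $\mathcal L_d(K,0)$ needs at least $2^{d/2}/(3\sqrt d)$ labels.*

*(iii) **Basket structure.** Let $\beta>0$ and $k\in\mathbb N$. Consider terminal prices $S_i^x=e^{\beta G-\beta^2/2}\xi_ix_i$, where $G$ is standard normal and $\xi$ is independent of $G$ with an arbitrary law on $[1/2,2]^d$. Let the payoff be $\min\{(\max_iS_i^x-1)_+,1\}$ or $\min\{(\min_iS_i^x-1)_+,1\}$. There is $\varepsilon>0$ such that, for all large even $d$, every algorithm with accuracy $\varepsilon$ on these models needs at least $d^k$ labels.*

The proof is in Appendix A.6. Item (i) includes the uniform input distribution of [2, 3]. All inputs used by our procedure satisfy its ratio condition with $\kappa'=4\kappa$, so the improvement is due to adaptivity. In the models of item (iii), the equally weighted basket put is covered by Theorem 3.6. All three constructions use a nontrivial shock, and we make no corresponding claim for the smaller family (1.1).

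## Appendix A. Proofs

### A.1. The certificate

*Proof of Theorem 2.4.* Fix a grid point $x=a\mathbf 1+(s_1,\dots,s_d)$. For given $b$ put

$$
g_i:=\sum_{z\in Z}b^i_z\chi_z,\qquad h_i:=\chi_{s_i\mathbf e_i}\,g_{i-1}-g_i,\qquad J_\nu(b):=\sum_{i=1}^d\|h_i\|_\nu^2+\tau^2\sum_{i=0}^d\|b^i\|_2^2 .
$$

Since $\chi_y\chi_{y'}=\chi_{y+y'}$, the quantity $J_\nu(b)$ is $J_\ell(x,b)$ with $\ell$ replaced by $L_\nu$. As $\nu$ matches the table and $|Z|\le rd$,

$$
|J_\ell(x,b)-J_\nu(b)|\le\delta\sum_{i=1}^d\big(\|b^{i-1}\|_1+\|b^i\|_1\big)^2\le4\delta rd\sum_{i=0}^d\|b^i\|_2^2=\frac{\tau^2}2\sum_{i=0}^d\|b^i\|_2^2 .
$$

Consequently,

$$
\tfrac12J_\nu(b)\le J_\ell(x,b)\le\tfrac32J_\nu(b).\tag{A.1}
$$

In particular, $J_\ell(x,\cdot)$ is a coercive quadratic function and has a unique minimizer. We also have $g_0=\chi_{x^0}$ and

$$
\chi_{x^i}-g_i=\chi_{s_i\mathbf e_i}\,(\chi_{x^{i-1}}-g_{i-1})+h_i,\qquad0\le\chi_{s_i\mathbf e_i}\le1 .\tag{A.2}
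$$

For (i), let $b$ be the minimizer. Iterating (A.2) gives $\|\chi_x-g_d\|_\nu\le\sum_i\|h_i\|_\nu$. Moreover,

$$
\Big|\widehat L(x)-\int g_d\,d\nu\Big|\le\delta\sqrt{rd}\,\|b^d\|_2\le\tau\|b^d\|_2 .
$$

The Cauchy–Schwarz inequality, (A.1), and acceptance now yield

$$
|\widehat L(x)-L_\nu(x)|\le\sum_{i=1}^d\|h_i\|_\nu+\tau\|b^d\|_2\le\sqrt{(d+1)J_\nu(b)}\le\sqrt{2d\cdot72d\tau^2}=12d\tau .
$$

If $x'\in Q$ rounds down to $x$, then $x\le x'\le(1+\tau)x$. Since $e^{-z}-e^{-(1+\tau)z}\le\tau ze^{-z}\le\tau$ for $z\ge0$, we get $|L_\nu(x')-L_\nu(x)|\le\tau$. This proves (i).

For (ii), suppose that $p_{\nu,Z}(x^i)\le2\tau$ for all $i\in\{1,\dots,d\}$. Let $b^i$ attain the minimum in (2.1) for $y=x^i$. Put $\epsilon_i:=\|\chi_{x^i}-g_i\|_\nu$, so that $\epsilon_0=0$. By (A.2), $\|h_i\|_\nu\le\epsilon_{i-1}+\epsilon_i$. Therefore

$$
J_\nu(b)\le\tau^2+\sum_{i=1}^d\big(4\epsilon_i^2+\tau^2\|b^i\|_2^2\big)\le\tau^2+4\sum_{i=1}^dp_{\nu,Z}(x^i)^2\le17d\tau^2 .
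$$

By (A.1), $J_\ell(x,b)\le36d\tau^2$, so $x$ is accepted. ∎

### A.2. Uniform generalization of Laplace transforms

*Proof of Theorem 2.7.* Condition on the sampling procedure and assume that $\Omega_0$ occurs. Then $|\mathcal D|\le M$, $\mathcal D\subset[2^{-H},4\kappa2^H]^d$, and all points of all boxes are accepted by the final tables. Let $\|\cdot\|$ denote the $L^2$-norm of the input distribution.

*Approximation error.* Let $\widetilde w$ be the coordinatewise projection of $w$ onto $[R^{-1},R]^d$, and let $\widetilde\nu$ be its law under $\nu$. Fix $z\in\mathcal D$. The difference $(1-w\cdot z/\Theta)_+-(1-\widetilde w\cdot z/\Theta)_+$ does not change sign as $\Theta$ varies. By Lemma 2.2 its mean absolute value is $|e^{-w\cdot z}-e^{-\widetilde w\cdot z}|$.

If some $w_i$ exceeds $R$, both exponentials are at most $e^{-R2^{-H}}\le2^H/R\le\eta$. Otherwise they differ by at most $\|z\|_1/R\le\eta$. Since $|F_\nu-F_{\widetilde\nu}|\le1$, it follows that $\|F_\nu-F_{\widetilde\nu}\|^2\le\eta$.

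A network with $n$ independent weight vectors drawn from $\widetilde\nu$ has expected squared distance at most $1/n\le\eta$ from $F_{\widetilde\nu}$. Hence some $f_0\in\mathcal N^+_{n,R}$ satisfies $\|f_0-F_\nu\|^2\le4\eta$.

*Generalization error.* The function $t\mapsto(1-e^t)_+$ is $1$-Lipschitz. Changing the logarithm of every weight by at most $\eta$ therefore changes a network by at most $\eta$ on all of $(0,\infty)^d$. So $\mathcal N^+_{n,R}$ has an $\eta$-net in the supremum norm with at most $(1+\eta^{-1}\ln R)^{nd}$ elements.

Let $\mathcal E$ and $\widehat{\mathcal E}$ be the risk and the empirical risk. All losses lie in $[0,1]$. By Hoeffding's inequality and the choice of $m$, we have $|\widehat{\mathcal E}-\mathcal E|\le\eta$ on the net with probability at least $1-\varrho/2$. Both functionals are $2$-Lipschitz in the supremum norm. On this event, $|\widehat{\mathcal E}-\mathcal E|\le5\eta$ on the whole class.

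Since $\mathcal E(f)-\mathcal E(F_\nu)=\|f-F_\nu\|^2$, every empirical risk minimizer then satisfies

$$
\|\widehat f-F_\nu\|^2\le\|f_0-F_\nu\|^2+10\eta\le14\eta .
$$

*Uniform error.* For each $z\in\mathcal D$, Lemma 2.2 and Jensen's inequality give

$$
|L_{\widehat\nu}(z)-L_\nu(z)|^2\le\mathbb E\big[(\widehat f-F_\nu)^2(z/\Theta)\big]\le14\eta\,|\mathcal D|\le\delta^2/4 .
$$

Thus both $\nu$ and $\widehat\nu$ match every final table. By Theorem 2.4(i), $|L_{\widehat\nu}-L_\nu|\le26d\tau$ on every $Q_l$ with $|l|\le H$.

This applies in particular at $2^{-H}\kappa\mathbf 1$ and $2^H\mathbf 1$. Laplace transforms are coordinatewise nonincreasing. By (2.2) and regularity, at each remaining point of $\mathcal C$ the two transforms either both lie in $[1-27d\tau,1]$ or both lie in $[0,27d\tau]$. ∎

### A.3. Kolmogorov equation as positive mixture

*Proof of Lemma 3.2.* By linearity, $S_t^x=\mathfrak M_tx$ for a random matrix $\mathfrak M_t$. Thus $c\cdot S_T^x=w\cdot x$ with $w:=\mathfrak M_T^\top c$. We approximate $\mathfrak M_T$ by a splitting scheme. The implied constants in this proof may depend on the equation.

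Let $k\in\mathbb N$, $h=T/k$, and $\Delta_j=B_{jh}-B_{(j-1)h}$. Let $\Phi_j$ be the flow of (1.2) over $[(j-1)h,jh]$, and put

$$
\Psi_j:=e^{hA}\operatorname{diag}\Big(\big(e^{\sigma_i\cdot\Delta_j-h\|\sigma_i\|_2^2/2}\big)_{i=1}^d\Big).
$$

The pairs $(\Phi_j,\Psi_j)$ are i.i.d. Both matrices have mean $e^{hA}$. By the Itô isometry, both equal $I+\operatorname{diag}((\sigma_i\cdot\Delta_j)_i)+O(h)$ in $L^2$.

The difference $E_j:=\Phi_j\cdots\Phi_1-\Psi_j\cdots\Psi_1$ satisfies

$$
E_j=e^{hA}E_{j-1}+(\Psi_j-e^{hA})E_{j-1}+(\Phi_j-\Psi_j)\mathfrak M_{(j-1)h}.
$$

The last two terms have conditional mean zero given the past. In the Frobenius norm we obtain

$$
\mathbb E\|E_j\|^2\le(1+O(h))\,\mathbb E\|E_{j-1}\|^2+O(h^2),
$$

and hence $\mathbb E\|E_k\|^2=O(h)$. So $w^{[k]}:=(\Psi_k\cdots\Psi_1)^\top c$ converges to $w$ in $L^2$.

The matrix $e^{hA}$ has nonnegative entries. Expand the product and discard zero terms. This writes $w^{[k]}$ in the form (3.1) with $\xi=\mathbf 1$ and $G=(\Delta_j/\sqrt h)_{j=1}^k$. The set $I_i$ consists of paths $l=(i_1,\dots,i_{k+1})$ with $i_1=i$, and

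$$
\mu_l=c_{i_{k+1}}\prod_{j=1}^k(e^{hA})_{i_{j+1},i_j},\qquad\lambda_l=\sqrt h\,(\sigma_{i_1},\dots,\sigma_{i_k}).
$$

We have $\bar\mu=c\cdot e^{TA}\mathbf 1$ and $\|\lambda_l\|_2\le K$.

If $\beta>0$, let $\bar\sigma$ be the point of smallest norm in the convex hull of the $\sigma_i$. Then $\sigma_i\cdot\bar\sigma\ge\|\bar\sigma\|_2^2$ for all $i$. The unit vector $\mathbf n=(\bar\sigma,\dots,\bar\sigma)/(\sqrt k\,\|\bar\sigma\|_2)$ therefore satisfies $\lambda_l\cdot\mathbf n\ge\sqrt T\|\bar\sigma\|_2\ge\beta$. If $\beta=0$, append an unused coordinate to $G$ and let $\mathbf n$ point in its direction.

Letting $k\to\infty$ shows that $w\ge0$ almost surely and that its law lies in $\mathcal L_d(K,\beta)$. Since $w\cdot x\ge0$, the cap in $\varphi_d$ is inactive. ∎

### A.4. Regularity of lognormal sums

*Proof of Proposition 3.4.* Weak convergence implies pointwise convergence of Laplace transforms, and hence convergence of each Gram matrix. Regularity therefore passes to weak limits, and we may assume (3.1).

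Put $\bar w:=w/\|w\|_1$. Define $q_l$ as in Theorem 3.3 with $a_l=\mu_le^{-\|\lambda_l\|_2^2/2}$. Then $\bar w_i\le e^{2K}\sum_{l\in I_i}q_l(G)$. The triangle inequality and Theorem 3.3 give

$$
\sum_{i_1,\dots,i_k=1}^d\|\bar w_{i_1}\cdots\bar w_{i_k}\|_\nu\le e^{2Kk+K^2k}\le e^{3K^2k}.\tag{A.3}
$$

Write a point of $[a,\kappa a]^d$ as $y=\kappa a(\mathbf 1-t)$ with $t\in[0,1-1/\kappa]^d$. Then

$$
\chi_y(w)=\sum_{k=0}^\infty\Pi_k(w)\,(\bar w\cdot t)^k,\qquad\Pi_k(w):=e^{-\kappa a\|w\|_1}\frac{(\kappa a\|w\|_1)^k}{k!}.
$$

The $\Pi_k(w)$ are nonnegative and sum to one. The terms with $k\ge k_0$ thus contribute at most $(1-1/\kappa)^{k_0}\le\tau/2$.

Fix points $y_1,\dots,y_r$ in the box, with corresponding vectors $t^{(1)},\dots,t^{(r)}$. The trace of $\mathsf G_\nu(y_1,\dots,y_r)^{1/2}$ is the nuclear norm of the operator $\mathbb R^r\to L^2(\nu)$ that maps $\mathbf e_j$ to $\chi_{y_j}$. Split this operator according to the expansion above.

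The part with $k\ge k_0$ has nuclear norm at most the sum of its column norms, which is at most $r\tau/2$. The rest is a sum, over $k<k_0$ and $(i_1,\dots,i_k)$, of the rank-one operators

$$
\mathbf e_j\mapsto t^{(j)}_{i_1}\cdots t^{(j)}_{i_k}\ \Pi_k\,\bar w_{i_1}\cdots\bar w_{i_k}.
$$

Each has norm at most $\sqrt r\,\|\bar w_{i_1}\cdots\bar w_{i_k}\|_\nu$. By (A.3),

$$
\omega_r(\nu)\le\frac\tau2+\frac1{\sqrt r}\sum_{k<k_0}e^{3K^2k}\le\frac\tau2+\frac{e^{3K^2k_0}}{\sqrt r}\le\tau .
$$

Finally, $\mathbb E\|w\|_1\le e^K\bar\mu$. Convexity of $s\mapsto1/s$ gives $\mathbb E[\|w\|_1^{-1}]\le e^{K+K^2}/\bar\mu$. Both bounds are at most $e^{2K^2}(2d)^K$. The remaining two conditions now follow from $1-e^{-s}\le s$, $e^{-s}\le1/s$, and the choice of $H$. ∎

### A.5. Inversion along rays

*Proof of Proposition 3.5.* We use the convention $\widehat f(y)=\int f(t)e^{-\mathrm iyt}dt$. Fix a real, even Schwartz function $V$ such that $0\le\widehat V\le1$, $\widehat V=1$ on $[-1,1]$, and $\widehat V=0$ outside $[-2,2]$. Put $V_N(t):=NV(Nt)$.

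For $\nu\in\mathcal M_d$ and $x\in(0,\infty)^d$ define

$$
g(t):=F_\nu(e^tx),\qquad h(t):=L_\nu(e^tx).
$$

Both functions are nonincreasing with values in $[0,1]$.

*Step 1: deconvolution.* By Lemma 2.2, $h=\vartheta*g$, where $\vartheta$ is the density of $\ln\Theta$. Its Fourier transform is $\Gamma(2-\mathrm iy)$. Define a real Schwartz function $U$ by

$$
\widehat U(y):=\frac{\widehat V(y/N)}{\Gamma(2-\mathrm iy)} .
$$

Then $U*\vartheta=V_N$, so that

$$
U*h=V_N*g.\tag{A.4}
$$

By Stirling's formula, $|1/\Gamma(s+\mathrm iy)|=O(e^{\pi|y|/2})$ uniformly for $1\le s\le3$. Cauchy's estimate gives the same bound for the derivative on the line $s=2$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$
\|U\|_{L^1}\le\|\widehat U\|_{L^2}+\|\widehat U'\|_{L^2}=O(\sqrt Ne^{\pi N})=O(e^{4N}),
$$

with absolute constants.

*Step 2: quadrature.* Let $W\in L^1(\mathbb R)$ be real. For its positive part, split the line into $j$ intervals of equal mass and move each mass to a point of its interval. Do the same for the negative part. The integral of any monotone function with values in $[0,1]$ changes by at most $\|W\|_{L^1}/j$, because its oscillations over the intervals sum to at most one.

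Apply this with $j=\lceil8\|W\|_{L^1}/\varepsilon\rceil$ to $W=U$ and $W=V_N$. We obtain filters satisfying (i) and

$$
|(\mathcal RL_\nu)(x)-(U*h)(0)|\le\varepsilon/8,\qquad|(\mathcal SF_\nu)(x)-(V_N*g)(0)|\le\varepsilon/8 .
$$

Together with (A.4), this proves (ii). For (iii) it remains to show that

$$
|g(0)-(V_N*g)(0)|\le\varepsilon/8\qquad\text{for }\nu\in\mathcal L_d(K,\beta).\tag{A.5}
$$

This estimate passes to weak limits by dominated convergence, so we assume (3.1).

*Step 3: decay of the characteristic function.* Put $\zeta:=\ln(w\cdot x)$ and $G_0:=G\cdot\mathbf n$. Condition on $\xi$ and on the component of $G$ orthogonal to $\mathbf n$. Then $w\cdot x=f(G_0)$, where $f(z)=\sum_l\alpha_le^{\beta_lz}$ with $\alpha_l>0$ and $\beta_l\in[\beta,K]$.

For $0\le\operatorname{Im}z\le1/K$, every summand has argument in $[\beta\operatorname{Im}z,1]$, and so does $f(z)$. For $y\ge0$ the function $\exp(\mathrm iy\log f(z))$ is thus holomorphic and bounded by one on this strip. On the upper edge its modulus is at most $e^{-y\beta/K}$.

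Shift the Gaussian integral over $G_0$ to the upper edge. The modulus of the density grows by the factor $e^{1/(2K^2)}<2$. Using complex conjugation for $y<0$, we get

$$
|\mathbb E[e^{\mathrm iy\zeta}]|\le2e^{-|y|\beta/K}\qquad\text{for all }y\in\mathbb R .
$$

*Step 4: smoothing error.* Let $\psi(t):=(1-e^t)_+$ and $\Delta:=\psi-V_N*\psi$. Then $g(0)-(V_N*g)(0)=\mathbb E[\Delta(\zeta)]$. The function $\Delta$ is continuous. It is integrable because $\|\psi-\psi(\cdot-s)\|_{L^1}=|s|$.

The Fourier transform of $\psi'$ is $-1/(1-\mathrm iy)$. Hence

$$
\mathrm iy\,\widehat\Delta(y)=-\frac{1-\widehat V(y/N)}{1-\mathrm iy}.
$$

So $\widehat\Delta$ vanishes on $[-N,N]$ and is bounded in modulus by $y^{-2}$ elsewhere. Fourier inversion and Step 3 give

$$
|\mathbb E[\Delta(\zeta)]|\le\frac1{2\pi}\int_{|y|>N}\frac{2e^{-|y|\beta/K}}{y^2}\,dy\le\frac{e^{-N\beta/K}}N\le\frac\varepsilon8,
$$

by the definition of $N$. This proves (A.5). ∎

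### A.6. Lower bounds

We use a standard two-point argument. The constructions follow the moment matching and planted parity ideas of statistical query lower bounds; compare [9].

**Lemma A.1** (two-point bound). *Let $\theta$ be a random element of a finite set. For each value of $\theta$ consider two models whose prices differ by more than $2\varepsilon$ at some $x_\theta\in[u,v]^d$. Let $D_\theta(x)$ be the total variation distance between their label distributions at $x$. Assume that the second model does not depend on $\theta$, or that the inputs are chosen without looking at the labels. Then an algorithm with $m$ labels and accuracy $\varepsilon$ on all these models satisfies*

$$
m\,\sup_x\mathbb E[D_\theta(x)]\ge\tfrac13,
$$

*where the supremum runs over the permitted inputs.*

*Proof.* Fix $\theta$. Run the algorithm under both models with the same internal randomness. Couple the labels maximally as long as the histories agree. The two runs differ with probability at most $\sum_{t=1}^m\mathbb E[D_\theta(X_t)]$, where $X_t$ is the $t$th input under the second model.

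The event that the output at $x_\theta$ is within $\varepsilon$ of the first price has probability at least $2/3$ in the first run and at most $1/3$ in the second. So the sum is at least $1/3$. The law of $X_t$ does not depend on $\theta$, and averaging over $\theta$ proves the claim. ∎

*Proof of Theorem 3.8.* For (i) and (iii), let $d$ be even and put $j:=2k+3$. Let $\theta_1,\theta_3,\dots,\theta_{d-1}$ be independent uniform signs, and set $\theta_{2i}:=-\theta_{2i-1}$. By Khintchine's inequality,

$$
\mathbb E|\theta\cdot y|^j=O(\|y\|_2^j)\qquad\text{for }y\in\mathbb R^d.\tag{A.6}
$$

Implied constants do not depend on $d$. Define the corners $x_\theta^\pm:=\frac{u+v}2\mathbf 1\pm\frac{v-u}2\theta$.

*(i)* Choose random variables $U,U'$ in $[-1/2,1/2]$ with different laws and equal moments up to order $j-1$. For example, condition a binomial variable with parameters $(j,1/2)$ to be even or odd, divide by $j$, and subtract $1/2$.

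For a constant $\alpha>0$ and an independent standard normal $G$, let the first model be

$$
w_i=\frac\alpha d\,(1+U\theta_i)\,e^{\beta G-\beta^2/2}.
$$

Let the second be the same with $U'$. Both lie in $\mathcal L_d(K,\beta)$ for large $d$.

The label at $x$ is a function of $\beta G+\ln(1+Ut)$, where $t=\theta\cdot x/\|x\|_1\in[-1,1]$. The map that sends $s\in[-1/2,1/2]$ to the density of $\beta G+\ln(1+s)$ is smooth with values in $L^1(\mathbb R)$. Taylor's formula and the matching moments give $D_\theta(x)=O(|t|^j)$. Permitted inputs satisfy $\|x\|_2/\|x\|_1\le\kappa'/\sqrt d$. By (A.6), $\mathbb E[D_\theta(x)]=O(d^{-j/2})$.

At $x_\theta^+$ we have $\|x\|_1/d=(u+v)/2$ and $t=t_0:=(v-u)/(v+u)$. The laws of $\beta G+\ln(1+Ut_0)$ and $\beta G+\ln(1+U't_0)$ differ, since the Gaussian characteristic function has no zeros. The law of a positive variable $W$ is determined by the function $\alpha\mapsto\mathbb E[(1-\alpha W)_+]$. So there is an $\alpha$ for which the two prices at $x_\theta^+$ differ. Neither $\alpha$ nor the difference depends on $d$ or $\theta$.

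Let $\varepsilon$ be a third of this difference. Lemma A.1 gives $m\ge d^k$ for large $d$.

*(ii)* Choose $p\in\mathbb N$ with $(1+1/p)^3\le v/u$. Now let $\theta$ be uniform on $\{p,p+1\}^d$, and put

$$
w=\alpha(p\mathbf 1+\Xi),\qquad\alpha:=\frac p{(p+1)^2ud}.
$$

In the first model $\Xi$ has density $1+\cos(2\pi\,\theta\cdot\Xi)$ on $[0,1]^d$. In the second it is uniform. Both models lie in $\mathcal L_d(K,0)$ for large $d$, with zero loadings and $\xi=\mathbf 1+\Xi/p$.

The label at $x$ is a function of $\Xi\cdot x'$, where $x'=x/\max_ix_i$. We may assume that $x'_1=1$. Let $f_\theta$ be the difference of the two densities of $\Xi\cdot x'$. It is supported in $[0,d]$. With $\phi(t):=\int_0^1e^{-\mathrm its}ds$,

$$
\widehat f_\theta(y)=\frac12\sum_\pm\prod_{i=1}^d\phi(yx_i'\pm2\pi\theta_i).
$$

By Bessel's inequality, $\sum_{q\in\{p,p+1\}}|\phi(t\pm2\pi q)|^2\le1$ for either sign and every $t$. Using this in the coordinates $i\ge2$ yields

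$$
\sum_\theta|\widehat f_\theta(y)|^2\le\frac12\sum_\pm\sum_{q\in\{p,p+1\}}|\phi(y\pm2\pi q)|^2 .
$$

Plancherel's theorem gives $\sum_\theta\|f_\theta\|_{L^2}^2\le2$. By the Cauchy–Schwarz inequality, $\mathbb E[D_\theta(x)]\le\sqrt d\,2^{-d/2}$.

To separate the prices, fix $\theta$ and let $\mathbb E_0$ refer to uniform $\Xi$. The variable $W:=\theta\cdot(p\mathbf 1+\Xi)$ lies in $I:=[p^2d,(p+1)^2d]$, and $\cos(2\pi W)=\cos(2\pi\,\theta\cdot\Xi)$. Put

$$
\Delta(s):=\mathbb E_0[\cos(2\pi W)\,(s-W)_+].
$$

For $d\ge2$ the function $\cos(2\pi W)$ is orthogonal to $1$ and to $W$. By Taylor's formula at the right endpoint of $I$,

$$
\cos(2\pi W)=(\text{an affine function of }W)-4\pi^2\int_I\cos(2\pi s)\,(s-W)_+\,ds .
$$

Multiplying by $\cos(2\pi W)$ and taking expectations gives $\frac12\le4\pi^2|I|\max_I|\Delta|$.

Let $s\in I$ attain the maximum. The point $x_\theta:=\theta/(\alpha s)$ has coordinates in $[u,(1+1/p)^3u]\subseteq[u,v]$, and $w\cdot x_\theta=W/s$. The prices at $x_\theta$ therefore differ by $|\Delta(s)|/s\ge3c_0d^{-2}$, where $c_0>0$ depends only on $p$. Lemma A.1 proves (ii).

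*(iii)* In the second model, let $i_1,\dots,i_j$ be independent uniform indices in $\{1,\dots,d\}$. In the first, give them the density $1+\theta_{i_1}\cdots\theta_{i_j}$ with respect to this law. For the call on the maximum, put $\xi_i=2$ if $i\in\{i_1,\dots,i_j\}$ and $\xi_i=1$ otherwise.

The label at $x$ is a function of $G$ and $\max\{x_{i_1},\dots,x_{i_j}\}$. This maximum takes at most $d$ values. At a threshold $t$, its two distribution functions differ by

$$
\Big(\frac1d\sum_{i:\,x_i\le t}\theta_i\Big)^j .
$$

Summing over the possible values and using (A.6) gives $\mathbb E[D_\theta(x)]=O(d^{1-j/2})$, uniformly in $x$.

At $x=x_\theta^-$, the quantity $\max_i\xi_ix_i$ equals $\max\{v,2u\}$ if $\theta_{i_1}=\dots=\theta_{i_j}=1$, and equals $2v$ otherwise. The first case has probability $2^{1-j}$ in the first model and $2^{-j}$ in the second. The function

$$
t\mapsto\mathbb E\big[\min\{(te^{\beta G-\beta^2/2}-1)_+,1\}\big]
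$$

is strictly increasing on $(0,\infty)$. Hence the prices differ by a positive amount independent of $d$ and $\theta$. Since $j/2-1>k$, Lemma A.1 gives the claim.

For the call on the minimum, put $\xi_i=1/2$ at the selected indices. The same estimate applies to $\min\{x_{i_1},\dots,x_{i_j}\}$, with sums over $\{i:x_i\ge t\}$. At $x=x_\theta^+$, the quantity $\min_i\xi_ix_i$ equals $\min\{u,v/2\}$ if all selected signs are $1$, and equals $u/2$ otherwise. The conclusion follows as before. ∎

## References

[1] D. Angluin, *Learning regular sets from queries and counterexamples*, Inform. and Comput., 75 (1987), pp. 87–106.

[2] C. Beck, S. Becker, P. Grohs, N. Jaafari, and A. Jentzen, *Solving the Kolmogorov PDE by means of deep learning*, J. Sci. Comput., 88 (2021); arXiv:1806.00421.

[3] J. Berner, P. Grohs, and A. Jentzen, *Analysis of the generalization error: Empirical risk minimization over deep artificial neural networks overcomes the curse of dimensionality in the numerical approximation of Black–Scholes partial differential equations*, SIAM J. Math. Data Sci., 2 (2020); arXiv:1809.03062.

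[4] J. Berner, P. Grohs, and F. Voigtlaender, *Learning ReLU networks to high uniform accuracy is intractable*, ICLR, 2023; arXiv:2205.13531.

[5] M. Bhowmik, A. Chatterjee, and M. Putinar, *Holomorphic interpolation of multivariate completely monotone functions*, arXiv:2606.12102, 2026.

[6] I. Cîmpean, T. Do, L. Gonon, A. Jentzen, and I. Popescu, *Error analysis for the deep Kolmogorov method*, arXiv:2508.17167, 2025.

[7] R. E. Curto and L. A. Fialkow, *Solution of the truncated complex moment problem for flat data*, Mem. Amer. Math. Soc., 119 (1996).

[8] K. Dong and T. Ma, *Toward $L_\infty$-recovery of nonlinear functions: A polynomial sample complexity bound for Gaussian random fields*, arXiv:2305.00322, 2023.

[9] V. Feldman, W. Perkins, and S. Vempala, *On the complexity of random satisfiability problems with planted solutions*, SIAM J. Comput., 47 (2018).

[10] M. Fornasier, J. Vybíral, and I. Daubechies, *Robust and resource efficient identification of shallow neural networks by fewest samples*, arXiv:1804.01592, 2018.

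[11] L. Gonon, *Random feature neural networks learn Black–Scholes type PDEs without curse of dimensionality*, J. Mach. Learn. Res., 24 (2023); arXiv:2106.08900.

[12] L. Gonon, P. Grohs, A. Jentzen, D. Kofler, and D. Šiška, *Uniform error estimates for artificial neural network approximations for heat equations*, IMA J. Numer. Anal., 42 (2022).

[13] L. Gonon and C. Schwab, *Deep ReLU network expression rates for option prices in high-dimensional, exponential Lévy models*, Finance Stoch., 25 (2021).

[14] P. Grohs, F. Hornung, A. Jentzen, and P. von Wurstemberger, *A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black–Scholes partial differential equations*, Mem. Amer. Math. Soc., 284 (2023).

[15] P. Grohs and F. Voigtlaender, *Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces*, arXiv:2104.02746, 2021.

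[16] G. M. Henkin and A. A. Shananin, *Bernstein theorems and Radon transform. Application to the theory of production functions*, in Mathematical Problems of Tomography, Transl. Math. Monogr. 81, AMS, 1990.

[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[18] L. Li, M. L. Littman, and T. J. Walsh, *Knows what it knows: A framework for self-aware learning*, ICML, 2008.

[19] T. Lim and Y. Zhang, *Random basket quotes: Minimax distributional recovery and price estimation*, arXiv:2611.41688, 2026.

[20] A. Liu and A. Moitra, *Model stealing for any low-rank language model*, arXiv:2411.07536, 2024.

[21] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, *Gaussian process optimization in the bandit setting: No regret and experimental design*, ICML, 2010.

[22] J. Xiao and X. Wang, *Error analysis for empirical risk minimization over clipped ReLU networks in solving linear Kolmogorov partial differential equations*, arXiv:2310.12582, 2023.
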